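# The Distributive Strong CHIP and the Normal Cones of Subtransversal Collections of Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the normal cone conditions necessary for subtransversality of $m\ge2$ closed sets can be improved. Let $K_1,\dots,K_m$ be the Clarke normal cones to the sets at a point of subtransversality, and let $K_0$ be the Clarke normal cone to their intersection. We prove that $K_0$ is the weak\* closure of $\sum_i(K_0\cap K_i)$. Constructions show that no other relation holds in any infinite-dimensional Banach space. In finite dimension $n\ge2$, one further elementary condition completes the list. For limiting normal cones that are convex and weak\* closed, the answer depends on the space. In an infinite-dimensional Asplund space the only relation is $K_0=\sum_i(K_0\cap K_i)$. In finite dimension $n\ge2$ one must add property (G) of the cones $K_0\cap K_i$ and the same elementary condition. In a separable non-Asplund space there is no relation at all. We also treat weak\* closed Fréchet normal cones and give an application to error bounds.

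## 1 Introduction and preliminary material

### 1.1 Definitions and notation

Let $X$ be a real Banach space. We write $B_{X^*}$ for the closed unit ball of its dual, $B(x,r)$ for an open ball, and $d(x,A)$ for the distance to a set, with $d(x,\emptyset)=+\infty$. Weak\* closure is denoted by $\operatorname{cl}^*$, and $K^\circ$ is the negative polar of a cone $K$.

For a closed set $A$, $x\in A$ and $\varepsilon\ge0$, put
$$\hat N_\varepsilon(A,x):=\Big\{x^*\in X^*:\limsup_{y\to x,\ y\in A}\frac{\langle x^*,y-x\rangle}{\|y-x\|}\le\varepsilon\Big\}.$$
The *Fréchet normal cone* is $\hat N(A,x):=\hat N_0(A,x)$. The *limiting normal cone* $N(A,x)$ consists of the weak\* limits of sequences $x_k^*\in\hat N_{\varepsilon_k}(A,x_k)$ with $x_k\to x$ in $A$ and $\varepsilon_k\downarrow0$.

The *Clarke tangent cone* $T_c(A,x)$ consists of the $h$ such that $d(a+th,A)/t\to0$ as $a\to x$ in $A$ and $t\downarrow0$. Its polar is the *Clarke normal cone* $N_c(A,x)$. The corresponding subdifferentials are $\hat\partial$, $\partial$ and $\partial_c$, and $f^0(x;h)$ is the Clarke directional derivative.

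Throughout, $m\ge2$. For closed sets $A_1,\dots,A_m$ we write $A_0:=\bigcap_{i=1}^mA_i$. Sums and maxima over an index run from $1$ to $m$ unless stated otherwise.

### 1.2 A brief survey on subtransversality, strong CHIP and property (G)

The collection $\{A_1,\dots,A_m\}$ is *subtransversal* at $\bar x\in A_0$ if, for some $\tau>0$,
$$d(x,A_0)\le\tau\sum_i d(x,A_i)\quad\text{for all }x\text{ near }\bar x.\tag{1.1}$$
It has the *strong limiting CHIP* at $x$ if $N(A_0,x)\subseteq\sum_iN(A_i,x)$. Cones $Q_1,\dots,Q_m\subseteq X^*$ have Jameson's *property (G)* [11] with constant $\tau$ if $(\sum_iQ_i)\cap B_{X^*}\subseteq\tau\sum_i(Q_i\cap B_{X^*})$.

**Theorem A** (see [1, 2] and [18, Theorem A]). *Closed convex sets are subtransversal at $\bar x$ if and only if, at all points of $A_0$ near $\bar x$, the strong CHIP holds and their normal cones have property (G) with a common constant.*

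Versions for subsmooth and convex-composite sets appear in [20] and [18]. For general closed sets, the following necessary conditions are known. The first belongs to a line of work going back to Ioffe [10]. The other two are due to Wei, Théra and Yao, who treat multifunctions in [19].

**Theorem B.** *Let $X$ be Asplund and let (1.1) hold.*

1. *The strong limiting CHIP holds at $\bar x$* [14, Theorem 3.8].
2. *Each Fréchet normal to $A_0$ near $\bar x$ is approximated in norm by sums of Fréchet normals to the $A_i$ at nearby points, with a uniform norm bound* [18, Theorem 3.1].
3. *If $\dim X<\infty$, then for some $\tau>0$ and all $x\in A_0$ near $\bar x$* [18, Theorem 3.3],
$$N(A_0,x)\cap B_{X^*}\subseteq\tau\sum_i\big(N(A_i,x)\cap B_{X^*}\big).\tag{1.2}$$

The first two implications characterize Asplund spaces [14, 18]. In any Banach space, (1.1) also gives $\bigcap_iT_c(A_i,\bar x)\subseteq T_c(A_0,\bar x)$; see [4, Section 4].

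Do these results contain everything that subtransversality says about the normal cones at $\bar x$? We show that they do not. The summands in the intersection formula can be chosen *normal to the intersection itself*. For convex cones $K_i$ this replaces $K_0\subseteq\sum_iK_i$ by
$$K_0=\sum_i(K_0\cap K_i),\tag{1.3}$$
which we call the *distributive strong CHIP*. For convex sets the two conditions agree, because then $K_i\subseteq K_0$.

We then construct examples showing exactly where improvement stops. Theorem 4.1 lists all tuples of Clarke normal cones of subtransversal collections in every Banach space of dimension at least two. It does the same for convex weak\* closed limiting normal cones when the space is also Asplund or separable.

For instance, let $x^*,y^*$ be linearly independent. The rays $K_1=\mathbb R_+x^*$, $K_2=\mathbb R_+y^*$ and $K_0=\mathbb R_+(x^*+y^*)$ satisfy the strong CHIP and property (G). They are never the limiting normal cones of a subtransversal pair and its intersection in an Asplund space, but they are in $\ell^1$.

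Several ideas in the constructions have precedents. Weakly null normals underlie Fitzpatrick's example of a nonclosed limiting normal cone [5]. Rough convex functions are used to defeat nonsmooth calculus outside Asplund spaces in [9, 18]. Subdifferentials of a single function are prescribed in [6]. We know of no earlier statement of the necessity of (1.3), or of the classification.

### 1.3 Organization of the paper

Section 2 collects known results. Section 3 proves the new necessary conditions, and Section 4 contains the classification and the constructions. Section 5 treats error bounds, and Section 6 gives conclusions.

## 2 Preliminaries

The first lemma gathers standard facts from [7], [13, Chapters 1–3] and [17, Chapter 6].

**Lemma 2.1.** *Let $A$ be closed and $x\in A$.*

1. *One has $\hat N(A,x)\subseteq N(A,x)\subseteq N_c(A,x)$ and*
$$\hat\partial d(\cdot,A)(x)=\hat N(A,x)\cap B_{X^*},\qquad N(A,x)=\mathbb R_+\partial d(\cdot,A)(x),$$
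$$\partial d(\cdot,A)(x)\subseteq\partial_cd(\cdot,A)(x)\subseteq N_c(A,x)\cap B_{X^*}.$$
*If $x\in A'\subseteq A$, then $\hat N_\varepsilon(A,x)\subseteq\hat N_\varepsilon(A',x)$.*
2. *If $X$ is Asplund, limiting normals and subgradients are the weak\* sequential limits of Fréchet ones at nearby points. Moreover $N_c(A,x)=\operatorname{cl}^*\operatorname{co}N(A,x)$, and $\partial(\sum_if_i)\subseteq\sum_i\partial f_i$ for locally Lipschitz functions.*
3. *If $\dim X<\infty$ and $w\in\operatorname{int}T_c(A,x)$, then $a+tw'\in\operatorname{int}A$ for all $a\in A$ near $x$, all $w'$ near $w$ and all small $t>0$.*

The next lemma follows from the bipolar and Carathéodory theorems and from [16, Theorem 18.4].

**Lemma 2.2.**

1. *For weak\* closed convex cones $K,K'\subseteq X^*$, one has $(K\cap K')^\circ=\operatorname{cl}(K^\circ+K'^\circ)$ and $d(h,K^\circ)=\max\{\langle x^*,h\rangle:x^*\in K\cap B_{X^*}\}$.*
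2. *If closed convex cones $Q_i\subseteq\mathbb R^n$ have property (G) with constant $\tau$, then their sum is closed and $d(x,\bigcap_iQ_i^\circ)\le\tau\sum_id(x,Q_i^\circ)$ for all $x$. Finitely generated cones have property (G).*
3. *A closed convex cone in $\mathbb R^n$, other than $\mathbb R^n$ or a half-space, is the convex hull of its boundary.*

**Lemma 2.3** (Josefson–Nissenzweig; see [8, Chapter XII]). *If $\dim X=\infty$, there are $v_k^*\in X^*$ with $\|v_k^*\|=1$ and $v_k^*\to0$ weak\*.*

**Definition 2.1.** Let $K_0,\dots,K_m$ be weak\* closed convex cones in $X^*$, and put $L_i:=K_0\cap K_i$.

The tuple is *$N$-realizable* if there are closed sets $A_1,\dots,A_m$, subtransversal at $0\in A_0$, with $N(A_i,0)=K_i$ for $i=0,\dots,m$. We define $\hat N$-realizability and $N_c$-realizability in the same way.

The tuple satisfies *condition* (E) if, whenever $K_i\not\subseteq K_0$, there are $j\in\{1,\dots,m\}\setminus\{i\}$ and a nonzero $b\in L_j$ such that
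$$K_i\text{ contains a line}\quad\text{or}\quad L_i\not\subseteq\mathbb R_-b.$$

Condition (E) will express that part of the boundary of $A_i$ can lie outside another set $A_j$.

## 3 Subtransversality and the Distributive Strong CHIP

We start with a lemma for functions, which will also serve in Section 5.

**Lemma 3.1.** *Let $X$ be Asplund, $A$ closed and $\bar x\in A$. Let $f_1,\dots,f_m\ge0$ vanish on $A$, be $1$-Lipschitz near $\bar x$, and satisfy $d(\cdot,A)\le\tau\sum_if_i$ near $\bar x$. For each $x^*\in N(A,\bar x)$ there is $\ell>0$ with*
$$x^*\in\ell\tau\sum_i\big(\operatorname{cl}^*N(A,\bar x)\cap\partial_cf_i(\bar x)\big).$$
*If $\dim X<\infty$ and $\|x^*\|\le1$, one can take $\ell=1$.*

**Proof.** Choose $x_k\to\bar x$ in $A$ and $x_k^*\in\hat N(A,x_k)$ with $x_k^*\to x^*$ weak\*. Let $\ell>0$ bound their norms. In the finite-dimensional case with $\|x^*\|\le1$, dividing $x_k^*$ by $\max\{1,\|x_k^*\|\}$ allows $\ell=1$.

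Fix $\varepsilon>0$ and a finite-dimensional subspace $F\subseteq X$. The function $f_i^0(\bar x;\cdot)$ is sublinear, and it is nonnegative because $\bar x$ minimizes $f_i$. Define
$$\psi_i(x):=\min_{h\in F}\big\{d(x-h,A)+f_i^0(\bar x;h)+\varepsilon\|h\|\big\}.$$
This function is $1$-Lipschitz and vanishes on $A$. Every minimizer satisfies $\varepsilon\|h\|\le\|x-\bar x\|$.

Compactness of the unit sphere of $F$ gives
$$f_i(u+h)\le f_i(u)+f_i^0(\bar x;h)+\varepsilon\|h\|$$
for $u$ near $\bar x$ and small $h\in F$. Also $f_i\le d(\cdot,A)$ near $\bar x$. Hence $f_i\le\psi_i$ near $\bar x$, and so $d(\cdot,A)\le\tau\sum_i\psi_i$ there, with equality on $A$. It follows that $x_k^*\in\ell\tau\,\hat\partial(\sum_i\psi_i)(x_k)$ for large $k$. By the sum rule,
$$x^*=\ell\tau\sum_iy_i^*\quad\text{with }y_i^*\in\partial\psi_i(\bar x).$$

Let $y^*\in\hat\partial\psi_i(x)$, and let $h$ be a minimizer at $x$. Then
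$$\psi_i(x+z)-\psi_i(x)\le d(x-h+z,A)-d(x-h,A)\quad(z\in X),$$
so $y^*\in\hat\partial d(\cdot,A)(x-h)$. Sublinearity gives
$$\psi_i(x+z)-\psi_i(x)\le f_i^0(\bar x;z)+\varepsilon\|z\|\quad(z\in F).$$
Since $h\to0$ as $x\to\bar x$, passing to the limit yields
$$y_i^*\in N(A,\bar x)\cap B_{X^*},\qquad\langle y_i^*,z\rangle\le f_i^0(\bar x;z)+\varepsilon\|z\|\quad(z\in F).$$
A weak\* cluster point of $(y_1^*,\dots,y_m^*)$, as $F$ increases and $\varepsilon\downarrow0$, is the required decomposition. $\square$

**Theorem 3.1.** *Suppose that (1.1) holds.*

1. *In every Banach space,*
$$N_c(A_0,\bar x)=\operatorname{cl}^*\sum_i\big(N_c(A_0,\bar x)\cap N_c(A_i,\bar x)\big).$$
2. *If $X$ is Asplund, then*
$$N(A_0,\bar x)\subseteq\sum_i\big(\operatorname{cl}^*N(A_0,\bar x)\cap N_c(A_i,\bar x)\big).$$
3. *If $\dim X<\infty$, then*
$$N(A_0,\bar x)\cap B_{X^*}\subseteq\tau\sum_i\big(N(A_0,\bar x)\cap N_c(A_i,\bar x)\cap B_{X^*}\big).\tag{3.1}$$
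4. *If $\dim X<\infty$, the cones $K_i:=N_c(A_i,\bar x)$, $i=0,\dots,m$, satisfy* (E).

**Proof.** Parts 2 and 3 follow from Lemma 3.1 with $f_i=d(\cdot,A_i)$. For the others, put $T_i:=T_c(A_i,\bar x)$, $K_i:=T_i^\circ$ and $L_i:=K_0\cap K_i$.

Take $h_0\in T_0$ and $h_i\in T_i$, and let $a\to\bar x$ in $A_0$ and $t\downarrow0$. The point $a+th_0$ is within $o(t)$ of some $a'\in A_0\subseteq A_i$, and $a'+th_i$ is within $o(t)$ of $A_i$. Since $L_i^\circ=\operatorname{cl}(T_0+T_i)$, this proves
$$\limsup_{a\to\bar x,\ a\in A_0,\ t\downarrow0}\frac{d(a+th,A_i)}t\le d(h,L_i^\circ)\quad(h\in X).\tag{3.2}$$
By (1.1), $\bigcap_iL_i^\circ\subseteq T_0$. Taking polars proves part 1, the reverse inclusion being trivial.

For part 4, let $K_i\not\subseteq K_0$ and choose $x^*\in N(A_i,\bar x)\setminus K_0$. Choose $x_k\to\bar x$ in $A_i$ and $x_k^*\in\hat N(A_i,x_k)$ with $x_k^*\to x^*$. For large $k$ we have $x_k^*\ne0$, so $x_k\notin\operatorname{int}A_i$. Also $x_k\notin A_0$ for large $k$, since otherwise Lemma 2.1(1) would give $x^*\in K_0$.

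Write $x_k=a_k+t_kh_k$, where $a_k$ is a nearest point in $A_0$ and $\|h_k\|=1$. We may assume that $h_k\to h$. By (1.1) and (3.2),
$$1\le\tau\sum_{j\ne i}d(h,L_j^\circ).$$
Thus $\langle b,h\rangle>0$ for some $j\ne i$ and $b\in L_j$.

Suppose that $K_i$ contains no line and $L_i\subseteq\mathbb R_-b$. Then $\operatorname{int}T_i\ne\emptyset$ and $h\in\operatorname{int}L_i^\circ=T_0+\operatorname{int}T_i$. Hence $x_k=a_k'+t_kw_k$ with $a_k'\in A_0$, $a_k'\to\bar x$ and $w_k\to w\in\operatorname{int}T_i$. Lemma 2.1(3) gives $x_k\in\operatorname{int}A_i$ for large $k$, a contradiction. $\square$

Formula (3.1) strengthens (1.2) whenever the cones $N(A_i,\bar x)$ are convex. The following example shows that the improvement is strict.

**Example 3.1.** Let $(s_k)$ be dense in $\mathbb R$. Obtain $S_\pm$ from $\mathbb R^2$ by removing, for each $k\ge1$, the open rhombus with centre $(s_k,4^{-k})$ and diagonals of lengths $8^{-k}$ and $8^{-k}/k$, the latter parallel to $(1,\pm1)$. The nonzero Fréchet normals to $S_\pm$ are normal to the edges of these rhombi. Hence $N(S_\pm,(s,0))=\mathbb R(1,\pm1)$ for every $s$. Put
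$$A_1:=S_+\times\{0\},\qquad A_2:=\{(s,t,t^2):(s,t)\in S_-\}.$$
Then $A_0=\mathbb Re_1$, and at every $x\in A_0$,
$$N(A_1,x)=\operatorname{span}\{e_1+e_2,e_3\},\qquad N(A_2,x)=\operatorname{span}\{e_1-e_2,e_3\}.$$
These planes span $\mathbb R^3$. So all three conclusions of Theorem B hold at every point of $A_0$, with one constant. However, each plane meets $N(A_0,x)=e_1^\perp$ only in $\mathbb Re_3$, so (3.1) fails everywhere on $A_0$.

The Clarke cones in (3.1) cannot be replaced by limiting cones.

**Example 3.2.** In the plane with the $\ell^1$-norm, consider the open balls with centres $2^k(j/4,1)$ and radii $2^{k-1}$, where $j,k\in\mathbb Z$. Divide them into ten classes according to $j\bmod5$ and $k\bmod2$. The balls of one class have disjoint closures. Let $A_i$ be the complement of the union of the $i$th class.

If $\frac232^k\le t\le\frac432^k$, the point $x=(s,t)$ is within $\frac{11}{24}2^k$ of a centre of level $k$. Thus $\max_id(x,A_i)\ge t/32$. So $A_0=\{t\le0\}$, and the collection is subtransversal.

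The nonzero Fréchet normals to $A_i$ are normal to edges of the balls. None occurs on $\{t=0\}$, because $A_i$ contains $A_0$ and horizontal lines approaching it from above. Therefore $N(A_i,0)=\mathbb R(1,1)\cup\mathbb R(1,-1)$ for $i\ge1$. This set meets $N(A_0,0)=\mathbb R_+(0,1)$ only at the origin.

## 4 Realization of Prescribed Normal Cones

The main result shows that the conditions of Section 3 are complete.

**Theorem 4.1.** *Let $\dim X\ge2$, let $K_0,\dots,K_m$ be weak\* closed convex cones in $X^*$, and put $L_i:=K_0\cap K_i$.*

1. *The tuple is $\hat N$-realizable if and only if $K_i\subseteq K_0$ for all $i$.*
2. *It is $N_c$-realizable if and only if $K_0=\operatorname{cl}^*\sum_iL_i$ and, when $\dim X<\infty$, condition* (E) *holds.*
3. *If $\dim X<\infty$, it is $N$-realizable if and only if $K_0=\sum_iL_i$, the cones $L_i$ have property (G), and* (E) *holds.*
4. *If $X$ is infinite-dimensional and Asplund, it is $N$-realizable if and only if $K_0=\sum_iL_i$.*
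5. *If $X$ is separable and not Asplund, it is always $N$-realizable.*

*In every case the realizing sets can be chosen to satisfy (1.1) on all of $X$.*

We prepare the proof with three constructions, Propositions 4.1–4.3. The cones $K_i$ and $L_i$ are fixed as in the theorem.

### 4.1 Infinite-dimensional spaces

For $\|v^*\|=1$ and a $\frac14$-Lipschitz function $\phi$, put
$$E(v^*,\phi):=\{x:\langle v^*,x\rangle+\phi(x)\le0\}.$$
Choose $e$ with $\langle v^*,e\rangle=1$ and $\|e\|\le2$. The function $g:=v^*+\phi$ is $\frac54$-Lipschitz, and $g(x-te)\le g(x)-t/2$ for $t\ge0$. Hence $\frac45g^+\le d(\cdot,E(v^*,\phi))\le4g^+$, where $g^+:=\max\{g,0\}$. This has two consequences. First,
$$d\Big(\cdot,\bigcap_iE(v^*,\phi_i)\Big)\le5\max_id\big(\cdot,E(v^*,\phi_i)\big).\tag{4.1}$$
Second, if $\mu\ge0$ and $\phi(x+th)\le\phi(x)+t\mu$ for all $x$ and $t>0$, then
$$d\big(x+th,E(v^*,\phi)\big)\le4t\big(|\langle v^*,h\rangle|+\mu\big)\quad\text{for }x\in E(v^*,\phi).\tag{4.2}$$

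Fix $(v_k^*)$ from Lemma 2.3 and a unit vector $p$. For $k\ge1$ put
$$\Lambda_k:=\{x:4k|\langle v_k^*,x\rangle|+\|x\|<1\},\quad p_k:=4^{-k}p,\quad r_k:=\tfrac124^{-k},\quad\Omega_k:=p_k+r_k\Lambda_k.$$
The open sets $\Omega_k$ are disjoint and do not contain $0$. To a sequence $(E_k)$ of closed, possibly empty, sets we associate the closed set
$$A[E_k]:=X\setminus\bigcup_k\big(p_k+r_k(\Lambda_k\setminus E_k)\big).$$
Inside $\Omega_k$ it is a scaled copy of $E_k$. The next lemma shows that the boundaries of the $\Omega_k$ contribute nothing to the normal cone at $0$.

**Lemma 4.1.**

1. *Suppose that $E_{k,0}=\bigcap_iE_{k,i}$ and $d(\cdot,E_{k,0})\le5\max_id(\cdot,E_{k,i})$ for all $k$. Then the sets $A_i:=A[E_{k,i}]$ satisfy $A_0=\bigcap_iA_i$ and $d(\cdot,A_0)\le5\max_id(\cdot,A_i)$.*
2. *Suppose that $\lambda_k\to0$ and $d(x+th,E_k)\le\lambda_kt$ for all $k$, $x\in E_k$ and $t>0$. Then $h\in T_c(A[E_k],0)$.*

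**Proof.** Put $A:=A[E_k]$ and $F_k:=(X\setminus\Omega_k)\cup(p_k+r_kE_k)\supseteq A$. The boundary of $\Omega_k$ lies in $A$. So for $x\in\Omega_k$,
$$d(x,A)=d(x,F_k)=\min\{d(x,X\setminus\Omega_k),\,d(x,p_k+r_kE_k)\}.\tag{4.3}$$
This proves part 1.

The complement of $\Lambda_k$ is the union of the two sets $E(\pm v_k^*,(1-\|\cdot\|)/(4k))$. By (4.2) and the hypothesis, there are $\lambda_k'\to0$ with $d(a+th,F_k)\le\lambda_k't$ for $a\in F_k$ and $t>0$. If $a\in A$ and $a+th\notin A$, then $a+th\in\Omega_k$ for some $k$, and $k\to\infty$ as $a\to0$ and $t\downarrow0$. Now (4.3) proves part 2. $\square$

**Proposition 4.1.** *If $\dim X=\infty$, there are closed sets satisfying (1.1) on $X$ such that $N(A_i,0)=N_c(A_i,0)=K_i$ for $i\ge1$ and*
$$\sum_iL_i\subseteq N(A_0,0)\subseteq N_c(A_0,0)\subseteq K_0.$$

**Proof.** Define $E_{k,i}$ according to the residue of $k$ modulo $m+1$.

- If $k\equiv i\in\{1,\dots,m\}$, put $E_{k,i}:=K_i^\circ$ and $E_{k,j}:=\emptyset$ for $j\ne i$. Then $E_{k,0}=\emptyset$, since $m\ge2$.
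- If $k\equiv0$, put $E_{k,i}:=E(v_k^*,\frac14s_i)$ for all $i\ge1$, where $s_i:=d(\cdot,L_i^\circ)$. Then $E_{k,0}=E(v_k^*,\frac14\max_is_i)$.

By (4.1) and Lemma 4.1(1), the sets $A_i:=A[E_{k,i}]$ satisfy (1.1) on $X$.

If $h\in K_i^\circ$, then $h\in L_i^\circ$, so $s_i(x+th)\le s_i(x)$ for $t>0$. If $h\in K_0^\circ$, the same holds for $\max_is_i$. By (4.2) and Lemma 4.1(2), $K_i^\circ\subseteq T_c(A_i,0)$. Thus $N_c(A_i,0)\subseteq K_i$ for $i=0,\dots,m$.

For $k\equiv i\ge1$ we have $\hat N(A_i,p_k)=K_i$, so $K_i\subseteq N(A_i,0)$.

Finally, let $y_i^*\in L_i\cap B_{X^*}$. For $k\equiv0$, the functional $v_k^*+\frac1{4m}\sum_iy_i^*$ is nonpositive on $E_{k,0}$, and $0\in E_{k,0}$. It therefore belongs to $\hat N(A_0,p_k)$. Its weak\* limit lies in the cone $N(A_0,0)$, which gives $\sum_iL_i\subseteq N(A_0,0)$. $\square$

**Proposition 4.2.** *If $X$ is separable and not Asplund, there are closed sets satisfying (1.1) on $X$ with $N(A_i,0)=K_i$ for $i=0,\dots,m$.*

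**Proof.** We first construct rough sublinear functions that tend to zero pointwise. The space $X^*$ is nonseparable [15], so $B_{X^*}$ contains an uncountable, uniformly separated set. Since $B_{X^*}$ is weak\* compact and metrizable, deleting countably many points leaves a set without weak\* isolated points. After translating and scaling it, we obtain $\gamma\in(0,1)$ and a set $W$ such that

- $0\in W\subseteq\frac1{24}B_{X^*}$, and $W$ has no weak\* isolated point;
- $\|w_1-w_2\|>\gamma$ for distinct $w_1,w_2\in W$.

Choose $e_k$ with $\langle v_k^*,e_k\rangle=1$ and $\|e_k\|\le2$, and put $P_kx:=x-\langle v_k^*,x\rangle e_k$. Let $(z_n)$ be dense in $X$, and define
$$W_k:=\{w\in W:|\langle w,z_n\rangle|<1/k\text{ for }n\le k\},$$
$$\rho_k(x):=\sup_{w\in W_k}\langle w,P_kx\rangle,\qquad\sigma_k(x):=\frac\gamma{24}\,d(P_kx,K_0^\circ).$$
Both functions are nonnegative, sublinear, $\frac18$-Lipschitz and invariant under translation along $e_k$. Moreover $\rho_k(h)\to0$ for every $h$, and $\sigma_k(h)\to0$ for $h\in K_0^\circ$.

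Fix $k$, $x\in X$ and $t>0$. As $W_k$ is relatively weak\* open in $W$, it contains distinct $w_1,w_2$ with
$$\langle w_j,P_kx\rangle>\rho_k(x)-\gamma t/8\quad(j=1,2),\qquad|\langle w_1-w_2,e_k\rangle|<\gamma/4.$$
Take a unit vector $z$ with $\langle w_1-w_2,z\rangle>\gamma$, and put $u:=P_kz$. Then $\|u\|\le3$, $P_ku=u$ and $\langle w_1-w_2,u\rangle>3\gamma/4$. Consequently
$$\rho_k(x+tu)+\rho_k(x-tu)-2\rho_k(x)\ge\gamma t/2.$$
The same second difference of $\sigma_k$ is at most $\gamma t/4$. Hence $\phi_k:=\sigma_k-\rho_k$ satisfies
$$\phi_k(x+tu)+\phi_k(x-tu)-2\phi_k(x)\le-\gamma t/4.\tag{4.4}$$

**Claim.** *There is $c>0$, independent of $k$, such that $\|x^*\|\le c\varepsilon$ whenever $\varepsilon>0$, $x\in E(v_k^*,\phi_k)$ and $x^*\in\hat N_\varepsilon(E(v_k^*,\phi_k),x)$.*

Put $\lambda:=\langle x^*,e_k\rangle$. The points $x-te_k$, $t>0$, belong to the set, so $\lambda\ge-2\varepsilon$. For $z\in X$ put
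$$\alpha(z):=\langle v_k^*,z\rangle+\phi_k(x+z)-\phi_k(x).$$
The point $x+z-\alpha(z)e_k$ belongs to the set and is within $4\|z\|$ of $x$. Thus, for small $z$,
$$\langle x^*,z\rangle-\lambda\alpha(z)\le8\varepsilon\|z\|.\tag{4.5}$$
If $\lambda>0$, adding (4.5) for $z=\pm tu$ and using (4.4) gives $\lambda\le192\varepsilon/\gamma$. Since $|\alpha(z)|\le\frac54\|z\|$, inequality (4.5) now proves the claim.

Repeat the construction of Proposition 4.1, except that for $k\equiv0$ we put
$$E_{k,1}:=E(v_k^*,\phi_k),\qquad E_{k,j}:=E(v_k^*,\rho_k)\quad(j\ge2).$$
Then $E_{k,0}=E(v_k^*,\max\{\phi_k,\rho_k\})$. As before, (1.1) holds on $X$, and $K_i\subseteq N(A_i,0)$ for $i\ge1$.

For $j\ge2$, apply (4.2) with $\mu=\rho_k(h)$. For $j=0$ and $h\in K_0^\circ$, apply it with $\mu=\sigma_k(h)+\rho_k(h)+\rho_k(-h)$. Lemma 4.1(2) gives $N(A_j,0)\subseteq K_j$ for all $j\ne1$.

Next, $\max\{\phi_k,\rho_k\}\ge\sigma_k/2$. So for $y^*\in K_0\cap B_{X^*}$ and $k\equiv0$,
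$$v_k^*+\frac\gamma{48}\,y^*\circ P_k\in\hat N(A_0,p_k).$$
These functionals converge weak\* to $\gamma y^*/48$, and hence $N(A_0,0)=K_0$.

It remains to prove $N(A_1,0)\subseteq K_1$. Let $x_n\to0$ in $A_1$, $\varepsilon_n\downarrow0$ and $x_n^*\in\hat N_{\varepsilon_n}(A_1,x_n)$, with $x_n^*\to x^*$ weak\*. If infinitely many $x_n$ lie in $\Omega:=\bigcup_{k\equiv0}\Omega_k$, the claim gives $x^*=0$. Otherwise $x^*\in N(A_1\setminus\Omega,0)$ by Lemma 2.1(1). The set $A_1\setminus\Omega$ is obtained by taking $E_{k,1}=\emptyset$ for $k\equiv0$, so Lemma 4.1(2) gives $x^*\in K_1$. $\square$

### 4.2 Finite-dimensional spaces

Now let $X=X^*=\mathbb R^n$, $n\ge2$. The conditions in Theorem 4.1 do not depend on the norm, so we use the Euclidean one. We shall start from convex cones, thicken them slightly, and then alter them in small balls.

**Lemma 4.2.** *Let $C_1,\dots,C_m$ be closed convex cones with intersection $C$, and suppose that $d(\cdot,C)\le\theta\max_jd(\cdot,C_j)$ with $\theta\ge1$. Let $\psi_j\ge0$ be $\frac1{4\theta}$-Lipschitz $C^1$ functions with $\nabla\psi_j(0)=0$ and $\psi_j\le2\psi_l$ for all $j,l$. Put*
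$$D_j:=\{x:d(x,C_j)\le\psi_j(x)\},\qquad D:=\bigcap_jD_j.$$
*Then $d(\cdot,D)\le8\theta\max_jd(\cdot,D_j)$, $N(D,0)\subseteq C^\circ$ and $N(D_j,0)\subseteq C_j^\circ$.*

**Proof.** Fix $x$. Put $\eta:=\max_j(d(x,C_j)-\psi_j(x))^+$ and $\psi:=\min_j\psi_j(x)$. We show that
$$d(x,D)\le4\theta\eta.\tag{4.6}$$
The nearest point $c\in C\subseteq D$ satisfies $\|x-c\|\le\theta(2\psi+\eta)$. This suffices if $\eta\ge\psi$.

Otherwise put $t:=2\eta/(\psi+\eta)<1$ and $y:=x+t(c-x)$. Then $\|y-x\|\le4\theta\eta$, and convexity gives
$$d(y,C_j)\le(1-t)(\psi_j(x)+\eta)\le\psi_j(x)-\eta\le\psi_j(y).$$
So $y\in D$, which proves (4.6). The first assertion follows because $d(\cdot,C_j)-\psi_j$ is $2$-Lipschitz.

For $h\in C$, $a\to0$ in $D$ and $t\downarrow0$, we have
$$d(a+th,C_j)\le\psi_j(a)=\psi_j(a+th)+o(t).$$
By (4.6), $h\in T_c(D,0)$, so $N(D,0)\subseteq C^\circ$. The same argument applies to the single cone $C_j$. $\square$

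Fix a $C^1$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,\frac14)$ and has compact support in $B(0,\frac12)$.

**Lemma 4.3.** *Let $D$ be closed, $q\in D$, $r>0$ and $0<\varepsilon<1$, and let $K$ be a closed convex cone. Assume one of the following.*

- (a) *On $B(q,2r)$, $D$ coincides with a closed convex set $E$ such that $q\in\operatorname{bd}E$ and $E+K^\circ\subseteq E$.*
- (b) *$B(q,2r)\subseteq D$ and $K$ contains a line.*

*Then there is a closed set $D'$, equal to $D$ outside a compact subset of $B(q,r)$ and containing $D$ in case* (a), *with two properties:*

1. *$\hat N(D',x)=K$ at some $x\in D'\cap B(q,r)$.*
2. *If $x^*\in\hat N(D',x)$, then either $x\in D$ and $x^*\in\hat N(D,x)$, or $d(x^*,K)\le\varepsilon\|x^*\|$.*

**Proof.** (a) Let $w$ be a unit outer normal to $E$ at $q$. For small $\delta>0$, the map
$$\Phi(x):=x+\delta r\,\chi\big((x-q)/r\big)w$$
is a diffeomorphism of $\mathbb R^n$ with $\|\nabla\Phi-I\|\le\varepsilon$. It is the identity outside $B(q,r/2)$. Put
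$$D':=D\cup\big(\Phi(q+K^\circ)\cap\operatorname{cl}B(q,r)\big).$$
Since $q+K^\circ\subseteq E$, all new points lie in $B(q,r/2)$. Near $\Phi(q)=q+\delta rw\notin D$, the set $D'$ is a translate of $K^\circ$, which gives property 1.

At points of $D$, property 2 follows from $D\subseteq D'$. At a new point $\Phi(y)$, every Fréchet normal satisfies $\nabla\Phi(y)^Tx^*\in K$, so $d(x^*,K)\le\varepsilon\|x^*\|$.

(b) Choose a unit vector $v$ with $\pm v\in K$. Put
$$\Lambda:=\big\{y:|\langle v,y\rangle|+\tfrac\varepsilon2\|y\|<\tfrac{\varepsilon r}4\big\},\qquad D':=D\setminus\big(q+(\Lambda\setminus K^\circ)\big).$$
Inside $q+\Lambda$ this set equals $q+K^\circ$, and outside it equals $D$. It remains to consider points $q+y$ with $y\in\operatorname{bd}\Lambda$.

For a suitable sign, $u:=\pm v+\frac\varepsilon2y/\|y\|$ is a subgradient at $y$ of the convex function defining $\Lambda$. So near $q+y$, the set $D'$ contains the half-space $\{x:\langle u,x-q-y\rangle\ge0\}$. Every Fréchet normal there is a multiple of $u$, and $d(u,\mathbb Rv)\le\varepsilon/2\le\varepsilon\|u\|$. $\square$

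The next lemma uses two kinds of alteration. Those of type (H) lie outside some other set and leave the intersection unchanged. Those of type (V) lie inside all the other sets and are inherited by the intersection.

**Lemma 4.4.** *Let $Q_j\subseteq L_j$ be closed convex cones with property (G). Put $C_j:=Q_j^\circ$ and $C:=\bigcap_jC_j$. Assume the following.*

- (H) *For each $i\ge1$ with $K_i\ne Q_i$, there are $j\ne i$ and a unit vector $p\in C_i$ such that one of the following holds:*
  - (H1) *$K_i$ contains a line and $p\notin C_j$;*
  - (H2) *some unit vector $w\in Q_i$ is orthogonal to $p$, and either $p\notin C_j$ or $w\in Q_j$.*
- (V) *For each $i$ with $L_i\not\subseteq\sum_jQ_j$, there are orthogonal unit vectors $p\in C$ and $w\in Q_i$.*

*Then there are closed sets satisfying (1.1) on $X$, with $N(A_i,0)=K_i$ for $i\ge1$ and*
$$\Big(\sum_jQ_j\Big)\cup\bigcup_jL_j\subseteq N(A_0,0)\subseteq K_0.$$

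**Proof.** If no instance of (H) or (V) arises, take $A_j=C_j$. Otherwise assign one of the finitely many instances to each $k\ge1$, using each infinitely often. For a given $k$, the letters $i,j,p,w$ denote the data of its instance.

*Step 1: thickening.* Put $p_k:=4^{-k}p$ and $c_k:=\delta4^{-k}/k$. For type (H), put $\omega_{k,i}:=2$ and $\omega_{k,l}:=1$ for $l\ne i$. For type (V), put $\omega_{k,i}:=1$ and $\omega_{k,l}:=2$ for $l\ne i$. Define
$$\psi_l(x):=\sum_{k\ge1}\omega_{k,l}\,c_k\,\chi\big(4^k(x-p_k)\big).$$
The summands have disjoint supports, and $\psi_l$ is $C^1$ with $\psi_l(0)=0$ and $\nabla\psi_l(0)=0$.

Lemma 2.2(2) supplies a constant $\theta$ for Lemma 4.2. Choose $\delta\in(0,\frac18)$ so small that Lemma 4.2 applies and that $3\delta<d(p,C_j)$ in each instance with $p\notin C_j$. Let $D_l$ and $D$ be the resulting sets. On $B(p_k,\frac144^{-k})$, the set $D_l$ coincides with the convex set $\{x:d(x,C_l)\le\omega_{k,l}c_k\}$.

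*Step 2: alterations.* Put $q_k:=p_k$ for (H1), and $q_k:=p_k+\omega_{k,i}c_kw$ for (H2) and (V). In the first case $q_k\in\operatorname{int}D_i$. In the other two, $q_k\in\operatorname{bd}D_i$.

For type (H) we have $q_k\notin D_j$. If $p\notin C_j$, this follows from the choice of $\delta$. If $w\in Q_j$, it follows from $d(q_k,C_j)\ge\langle w,q_k\rangle=2c_k$. For type (V) we have $d(q_k,C_l)\le c_k$, so $q_k\in\operatorname{int}D_l$ for every $l\ne i$.

Choose $r_k\in(0,c_k]$ so that $B(q_k,3r_k)\subseteq B(p_k,\frac144^{-k})$ and so that this ball

- misses $D_j$ for type (H), and also lies in $D_i$ for (H1);
- lies in every $D_l$, $l\ne i$, for type (V).

Alter $D_i$ in $B(q_k,r_k)$ by Lemma 4.3 with $\varepsilon=1/(k+1)$. Use $K=K_i$ for type (H) and $K=L_i$ for type (V). Case (b) of that lemma applies to (H1). Case (a) applies otherwise, because $K^\circ\subseteq C_i$.

Let $A_l$ be the sets obtained after all the alterations. They are closed, since the balls accumulate only at $0\in A_l$. Points are removed only in balls that miss $D$, so $D\subseteq A_0$.

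*Step 3: subtransversality.* Let $\eta>\max_ld(x,A_l)$. Suppose first that $B(x,\eta)$ meets some $B(q_k,r_k)$ with $r_k>\eta$. Then $B(x,\eta)\subseteq B(q_k,3r_k)$. The latter ball meets every $A_l$, so it has type (V). Any point of $A_i\cap B(x,\eta)$ then belongs to $A_0$.

Otherwise, each point of $A_l\cap B(x,\eta)$ lies in $D_l$, or is within $r_k\le\eta$ of some $q_k\in D_l$. Thus $d(x,D_l)\le2\eta$ for every $l$, and $d(x,A_0)\le d(x,D)\le16\theta\eta$. This proves (1.1) on $X$.

*Step 4: normal cones.* We have $\psi_l(x)=o(\|x\|)$ and $r_k=o(\|p_k\|)$. Also, both $A_l$ and $D_l$ meet every ball in which they differ. Hence the contingent cone to $A_l$ at $0$ is $C_l$. Taking polars gives $\hat N(A_l,0)=Q_l$, and so $\sum_lQ_l\subseteq\hat N(A_0,0)$.

Property 1 of Lemma 4.3 gives $K_i\subseteq N(A_i,0)$ for each instance of (H), and $L_i\subseteq N(A_0,0)$ for each instance of (V). This proves all the lower inclusions.

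Property 2 and Lemma 4.2 give $N(A_l,0)\subseteq N(D_l,0)\cup K_l=K_l$. At a point of $D$, the Fréchet normals to $A_0$ are Fréchet normals to $D$. Every other point of $A_0$ lies in a ball of type (V), where $A_0=A_i$ and $D=D_i$. There its Fréchet normals satisfy $d(x^*,L_i)\le\|x^*\|/(k+1)$. Since $N(D,0)\subseteq C^\circ\subseteq K_0$, we conclude that $N(A_0,0)\subseteq K_0$. $\square$

**Proposition 4.3.** *Let $X=\mathbb R^n$, $n\ge2$. Suppose that $K_0=\operatorname{cl}\sum_iL_i$ and that* (E) *holds. Then there are closed sets satisfying (1.1) on $X$, with $N(A_i,0)=K_i$ for $i\ge1$ and $N_c(A_0,0)=K_0$. If the $L_i$ have property (G), then also $N(A_0,0)=K_0$.*

**Proof.** We choose the cones $Q_j$ for Lemma 4.4. Put $J:=\{j:L_j\ne\{0\}\}$. We always take $Q_j\ne\{0\}$ for $j\in J$. If $i\notin J$ and $K_i\ne\{0\}$, then (E) shows that $J\ne\emptyset$ and that $K_i$ contains a line. As $C_i=X$, condition (H1) holds. So only indices $i\in J$ need to be checked.

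*Case 1: $K_0$ is contained in a line.* Take $Q_j=L_j$. These cones are finitely generated, so they have property (G), and (V) is void. Let $i\in J$ with $K_i\ne L_i$, and take $j$ and a unit vector $b$ from (E). If $b\in L_i$, then (H2) holds with $w=b$ and any unit vector $p\perp b$. Otherwise $L_i=\mathbb R_-b$. Then $K_i$ contains a line, and (H1) holds with $p=b$.

*Case 2: $K_0$ is not contained in a line, the $L_j$ have property (G), and no $K_i$ strictly contains $K_0$.* Again take $Q_j=L_j$, so that $C=K_0^\circ$. If $i\in J$ and $K_i\ne L_i$, then $L_i\ne K_0$, so $C\subsetneq C_i\subsetneq X$.

If $\operatorname{bd}C_i\subseteq C$, Lemma 2.2(3) forces $C_i$ to be a half-space. Then $C$ contains a hyperplane, so $K_0$ lies in a line, contrary to assumption. Hence some unit vector $p\in\operatorname{bd}C_i$ lies outside some $C_j$. A unit outer normal $w$ to $C_i$ at $p$ gives (H2).

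*Case 3: all remaining tuples.* Here $K_0\ne X$. Indeed, if $K_0=X$, the dense convex cone $\sum_jL_j$ equals $X$. Decomposing the vectors $\pm e_1,\dots,\pm e_n$ then gives property (G), so Case 2 applies. Also $|J|\ge2$. Indeed, $J=\{i\}$ gives $L_i=K_0$, then $K_i=K_0$ by (E), and again Case 2 applies.

We can therefore choose unit vectors $a_j\in L_j$, $j\in J$, not all on one line through $0$. Put $Q_j:=\mathbb R_+a_j$ for $j\in J$, $Q_j:=\{0\}$ otherwise, and $Q:=\sum_jQ_j$. Among such choices, take one minimizing the number of indices $j$ with $a_j\in\operatorname{int}Q$.

For $i\in J$, some $a_j$ is linearly independent of $a_i$. A unit vector $p\perp a_i$ with $\langle a_j,p\rangle>0$ gives (H2). If $a_i\in\operatorname{bd}Q$, a unit outer normal $p$ to $Q$ at $a_i$ gives (V).

It remains to exclude that $a_i\in\operatorname{int}Q$ while some $b\in L_i$ lies outside $Q$. In that event $Q\subsetneq K_0\subsetneq X$, so $Q$ is neither $X$ nor a half-space. By Lemma 2.2(3), $Q$ is generated by those $a_j$ that lie on its boundary. These vectors span $X$.

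The segment $[a_i,b]$ meets $\operatorname{bd}Q$ at a point $a'\in L_i$. We have $a'\ne0$, since otherwise $-a_i\in K_0$ and $a_i\in\operatorname{int}K_0$, giving $K_0=X$. Replacing $a_i$ by $a'/\|a'\|$ leaves $Q$ unchanged and lowers the number of interior generators. This contradicts minimality.

In all three cases, Lemma 4.4 gives $\bigcup_jL_j\subseteq N(A_0,0)\subseteq K_0$. Hence $N_c(A_0,0)=K_0$. In Cases 1 and 2 it gives $N(A_0,0)\supseteq\sum_jL_j=K_0$. If property (G) holds in Case 3, then $L_i=K_0$ for some $i$, and again $N(A_0,0)=K_0$. $\square$

### 4.3 Proof of Theorem 4.1

In an Asplund space, a convex weak\* closed limiting normal cone equals the Clarke normal cone. So necessity in parts 2–4 follows from Theorem 3.1. Sufficiency follows from Propositions 4.1 and 4.3, and part 5 is Proposition 4.2.

Necessity in part 1 follows from $A_0\subseteq A_i$. Conversely, suppose that $K_i\subseteq K_0$ for all $i$, and put
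$$A_i:=K_0^\circ\cup\{x\in K_i^\circ:\|x\|=2^{-k}\text{ for some }k\ge1\text{ with }k\equiv i\pmod m\}.$$
These sets are closed, and $A_0=K_0^\circ$. The set $A_i$ lies in $K_i^\circ$ and meets each ray of $K_i^\circ$ in points tending to $0$. Hence $\hat N(A_i,0)=K_i$.

Let $a_1\in A_1$ and $a_2\in A_2$ be within $\eta$ of $x$. If either point belongs to $A_0$, then $d(x,A_0)\le\eta$. Otherwise their norms are distinct powers of $2$, so $\|a_1\|\le2\|a_1-a_2\|\le4\eta$. Then $d(x,A_0)\le\|x\|\le5\eta$. Thus (1.1) holds on $X$. $\square$

**Remark 4.1.** It is observed after [18, Theorem 3.3] that (1.2) need not give property (G) for the cones $N(A_i,\bar x)$. Theorem 4.1(3) shows that the property belongs instead to their intersections with $K_0$.

For an example, let $K_1\subseteq\mathbb R^3$ be a circular cone and $b$ a nonzero boundary vector. Put $K_2:=\mathbb Rb$ and $K_0:=\mathbb R_+b$. Then $L_1=L_2=K_0$ and (E) holds, so the tuple is $N$-realizable. Since $K_1+K_2$ is not closed, $\{K_1,K_2\}$ fails property (G).

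## 5 Applications to Error Bounds of Inequality Systems

Let $\varphi_1,\dots,\varphi_m$ be locally Lipschitz. Put $A:=\{x:\varphi_i(x)\le0\text{ for all }i\}$ and $I(x):=\{i:\varphi_i(x)=0\}$. The system has a *local error bound* at $\bar x\in A$ if $d(\cdot,A)\le\eta\sum_i\varphi_i^+$ near $\bar x$ for some $\eta>0$.

For convex-composite systems, [18, Theorem 4.2] represents Fréchet normals to $A$ by subgradients of the active constraints. Those subgradients are automatically normal to $A$. For Lipschitz systems, they can still be chosen in the weak\* closure of the limiting normal cone.

**Theorem 5.1.** *Let $X$ be Asplund.*

1. *If the system has a local error bound at $\bar x$, then*
$$N(A,\bar x)\subseteq\sum_{i\in I(\bar x)}\big(\operatorname{cl}^*N(A,\bar x)\cap\mathbb R_+\partial_c\varphi_i(\bar x)\big).$$
2. *Suppose that $\dim X=\infty$ and that weak\* closed convex cones $K_0,\dots,K_m$ satisfy (1.3). Then there is a Lipschitz system with a global error bound such that all constraints are active at $0$, $N(A,0)=K_0$, and $\mathbb R_+\partial_c\varphi_i(0)=K_i$ for all $i\ge1$.*

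**Proof.** For part 1, apply Lemma 3.1 to $f_i=\varphi_i^+/M$, where $M>0$ is a common Lipschitz constant near $\bar x$. By the maximum rule [7, Proposition 2.3.12], $\partial_c\varphi_i^+(\bar x)\subseteq[0,1]\,\partial_c\varphi_i(\bar x)$ for active $i$. For inactive $i$, this subdifferential is $\{0\}$.

For part 2, take the sets from Proposition 4.1 and put $\varphi_i:=d(\cdot,A_i)$. Lemma 2.1(1) gives
$$K_i=N(A_i,0)\subseteq\mathbb R_+\partial_c\varphi_i(0)\subseteq N_c(A_i,0)=K_i.\qquad\square$$

## 6 Conclusions

Subtransversality forces a distributive form of the strong CHIP, which does not follow from the necessary conditions of [14, 18]. Theorem 4.1 shows that this form, together with the stated finite-dimensional conditions, is the end of the improvement in the classes it covers. Any valid relation among those cones at the reference point is a consequence of the listed conditions.

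For Clarke cones the classification covers arbitrary closed sets in every Banach space of dimension at least two. For Fréchet cones it covers the weak\* closed ones, hence all of them in reflexive spaces. For limiting cones it assumes convexity and weak\* closedness, and it leaves nonseparable non-Asplund spaces open. Example 3.2 shows that (1.3) can fail for nonconvex limiting cones. Criteria using directional normals [3], or normals at points outside the intersection [12], draw on more information and are not limited by these results.
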